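# Shifted Operators for Predictive State Representations in Optimal Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the shifted operator of kernel predictive state representations (PSRs), a linear map meant to carry the predictions at one history to those at the next. Bayes' rule divides by a likelihood, so such operators need not exist in finite dimension. We determine how many dimensions they need approximately. Consider any partially observable Markov decision process (POMDP) with $S$ latent states and arbitrary action and observation spaces. With no mixing or observability assumption, time-invariant operators of dimension $(C\log(ST/\epsilon))^{2S-2}$ predict all tests to root-mean-square error $\epsilon$ for $T$ steps, under every policy. Under *undercompleteness* the horizon can be infinite. The exponent $2S-2$ is optimal, and dimension $(\log T)^{\Omega(S)}$ can be necessary even at constant accuracy. The main tool is a norm in which all Bayes updates and an exponentially accurate smoothing operator are contractions at once.

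## 1 Introduction

Reinforcement learning (RL) under partial observation needs a summary of the history from which future rewards and risks can be read. A PSR [1] uses the conditional probabilities of future tests for this purpose. Its update is a linear map followed by division by the likelihood of the new observation. For a POMDP with $S$ latent states, $S$ coordinates suffice, but the division makes the recursion nonlinear.

Cheng, Chen, Varga and Hu [2] base a safe RL method on an update without division. They embed the predictions at a history in a reproducing kernel Hilbert space (RKHS), and advance the embedding by a *shifted operator*:

$$\Sigma_{\mathcal O\mid\mathcal A,h_{t+1}}=\mathcal P_{o_t,a_{t-1}}\,\Sigma_{\mathcal O\mid\mathcal A,h_t}.\tag{1}$$

Values and risks then become linear readouts of a linear recursion. Their error bounds depend on the feature dimensions and presuppose that $\mathcal P$ exists. This leads to the following question.

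> *In what dimension do shifted operators exist?*
>
> *Exact ones may need infinite dimension. For error $\epsilon$ over a fixed horizon, the worst-case order is $\log^{2S-2}(1/\epsilon)$.*

**Related work.** A finite automaton satisfies a recursion of the form (1) after one-hot encoding. Rounding the belief gives such an automaton. For transition probabilities at least $\mu$, Feng and Meng [3] obtain $\mathrm{poly}(1/(\mu\epsilon))^{S-1}$ states, and they prove that automata need a power of $1/\epsilon$ already for $S=2$. Under $\gamma$-observability, the finite windows of Golowich, Moitra and Rohatgi [4] give $(|\mathcal O||\mathcal A|)^{O(\gamma^{-4}\log(S/\epsilon))}$ states. Both bounds are powers of $1/\epsilon$. State-affine systems are universal approximators under a fading-memory assumption [5]. For linear recurrent networks, Zhao et al. [6] construct logit filters when the transitions are deterministic or nearly so. Siems et al. [7] give evidence that beliefs cannot be maintained stably without renormalization.

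Transfer operators of analytic maps admit exponentially accurate finite-rank approximations [8, 9]. Those results require strict contraction, and their rates deteriorate as the contraction weakens. Our difficulty is to keep a long product of truncated operators stable without useful contraction.

We borrow several ideas: complex sectors preserved by nonnegative matrices [10], damping of high frequencies as in spectral viscosity [11], the $J$-method of real interpolation [12], mixing with the uniform distribution [13], and the entropy argument for filter stability [14]. The lower bounds start from the rank principle of [15]. For $S=2$, the kernel in Theorem 3 is of Cauchy type, and the product of two logarithms in its numerical rank is classical [16].

The contributions of this paper are:

- shifted operators for every finite-state POMDP, of dimension polylogarithmic in the horizon and the accuracy (Theorem 1);
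- guarantees for all times under undercompleteness, and for all times and all histories under positive transitions (Theorem 2);
- a lower bound that matches the exponent $2S-2$ (Theorem 3);
- a lower bound showing that a power of $\log T$ linear in $S$ is needed at constant accuracy (Theorem 4).

## 2 Preliminaries

This section defines the systems, the linear models that approximate them, and a regularized filter used in the construction.

### 2.1 Notation

Throughout, $S\ge2$, $d=S-1$, $0<\epsilon\le1/2$ and $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The all-ones vector is $\mathbf 1$. Exponentials and logarithms of vectors are taken coordinatewise.

### 2.2 Partially Observable Systems and Shifted Operators

A POMDP has an initial law $b_0$ on $[S]$, column-stochastic transition matrices $\mathbb T_a$, and observation densities $\mathbb O_a(o\mid s)$. Actions and observations lie in arbitrary measurable spaces. For a pair $x=(o,a)$ put

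$$M_x=\operatorname{diag}\big(\mathbb O_a(o\mid\cdot)\big)\,\mathbb T_a .$$

Along a history $h_t=(x_1,\dots,x_t)$, the belief satisfies $b_t\propto M_{x_t}b_{t-1}$. We consider only pairs with $M_x\ne0$. Policies may be randomized and history dependent.

A *test* $\tau$ is an action sequence together with an event on the resulting observations. Its probability is $\mathbb P(\tau\mid h_t)=\langle c_\tau,b_t\rangle$ for some $c_\tau\in[0,1]^S$.

**Definition. (Shift model)** A shift model of dimension $n$ consists of $q_0\in\mathbb R^n$, matrices $\mathcal P_x$ depending measurably on $x$, and readouts $g_\tau\in\mathbb R^n$. Its state is $q_t=\mathcal P_{x_t}q_{t-1}$. It is *$\epsilon$-accurate up to horizon $T$* if

$$\mathbb E^\pi\big|\langle g_\tau,q_t\rangle-\mathbb P(\tau\mid h_t)\big|^2\le\epsilon^2$$

for every policy $\pi$, test $\tau$ and time $t\le T$. Let $N(S,T,\epsilon)$ be the least dimension that suffices for every POMDP with $S$ states.

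With $n_1$ observation features and $n_2$ action features, Eq. (1) is a shift model of dimension $n_1n_2$. Our constructions produce a belief estimate $\hat b_t$ that is linear in $q_t$, and use $\langle c_\tau,\hat b_t\rangle$ as the readout.

**Definition. (Undercompleteness)** A POMDP is $\gamma$-undercomplete, with $0<\gamma\le1$, if $\|\mathbb O_av-\mathbb O_av'\|_{L^1}\ge\gamma\|v-v'\|_1$ for all actions $a$ and laws $v,v'$ on $[S]$.

This is a quantitative form of the left invertibility assumed in [2]. It is called observability in [4].

### 2.3 The Floored Filter

For $0<\delta\le1/10$ put

$$M^\delta=(1-\delta)M+\tfrac\delta S\mathbf 1\mathbf 1^\top M,\qquad b_0^\delta=(1-\delta)b_0+\tfrac\delta S\mathbf 1 .$$

The *floored filter* is the probability vector $b_t^\delta\propto M_{x_t}^\delta b_{t-1}^\delta$. It is the exact filter of a system whose state is redrawn uniformly with probability $\delta$, initially and after each observation.

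**Lemma 1. (Comparison of filters)** If $P,\tilde P$ are laws of a pair $(h,s)$ with $s\in[S]$, then

$$\mathbb E_P\|P(\cdot\mid h)-\tilde P(\cdot\mid h)\|_1\le2\|P-\tilde P\|_1 .$$

In particular, $\mathbb E^\pi\|b_t-b_t^\delta\|_1\le4(t+1)\delta$ for every policy.

The lemmas and Proposition 1 are proved in Appendix A.2, and the theorems in Appendix A.1.

## 3 Bayes Operators and Function Approximation

Bayes updates act linearly on functions of the belief. We first describe this action, and then build a finite-rank approximation that can be iterated.

### 3.1 Operators on Functions of the Log-Odds

Let $\Omega_u=\{z\in\mathbb C^S:|\operatorname{Im}z_s|<u\text{ for all }s\}$. Let $X_u$ be the space of bounded holomorphic functions on $\Omega_u$ with $f(z+t\mathbf 1)=f(z)$ for real $t$. Its supremum norm is $\|f\|_u$.

The belief with logits $z$ is $\beta(z)=e^z/\mathbf 1^\top e^z$. For $\|w\|_\infty\le1$,

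$$\|\langle w,\beta\rangle\|_{3/2}\le1/\cos(3/2)<15.\tag{2}$$

For a nonzero nonnegative matrix $M$ define

$$F_M(z)=\log(M^\delta e^z),\qquad K_Mf=f\circ F_M .$$

These maps have two properties.

- **Invariance.** For $u\le3/2$ the sector $|\arg|<u$ is convex, so $F_M$ maps $\Omega_u$ into itself. It also commutes with translation along $\mathbf 1$. Hence $K_M$ is a contraction of $X_u$.
- **Bounded log-odds.** If $m_s$ is the $s$th column sum of $M$, the entries of that column of $M^\delta$ lie in $[\delta m_s/S,\,m_s]$. On $\Omega_{3/2}$, each coordinate of $M^\delta e^z$ therefore has modulus between $\delta/(15S)$ and $1$ times $\sum_sm_se^{\operatorname{Re}z_s}$. Thus $F_M(\Omega_{3/2})$ lies in

$$\mathcal Z=\{z\in\Omega_{3/2}:|\operatorname{Re}(z_s-z_S)|\le\Delta\text{ for all }s\},\qquad\Delta=\log(15S/\delta)>5 .$$

### 3.2 A Contractive Smoothing Operator

For a smooth symbol $m$ on $\mathbb R^S$ and bounded functions $f,g$, write $g=\mathrm{Op}(m)f$ when $\hat g=m\hat f$ as distributions. Here $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. These operators compose by multiplying symbols. Put

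$$\omega(\xi)=\sum_{s=1}^S\log(2\cosh\xi_s),\qquad B^\zeta=\mathrm{Op}(e^{\zeta\omega})\quad(\zeta\in\mathbb C).$$

**Lemma 2. (Complex powers)** There is an absolute constant $A\ge1$ such that, whenever $v$ and $u=v+\operatorname{Re}\zeta$ lie in $[1,3/2]$, the operator $B^\zeta$ maps $X_u$ to $X_v$ with norm at most $e^{AS|\zeta|}$.

We now define the norm used for stability. Let $\theta=5/4$, and let $\kappa\in(0,1)$ be an absolute constant fixed in Lemma 3. For $0\le j\le S$ put

$$I_j=\Big\{u:|u-\theta|\le\frac15-\frac j{10S}\Big\}.$$

Call $f$ a *$j$-atom of frequency $r\in\mathbb R$* if

$$\|f\|_u\le\kappa^je^{r(u-\theta)}\qquad\text{for all }u\in I_j .$$

Let $\|f\|_*$ be the infimum of $\sum_i|c_i|$ over countable expansions $f=\sum_ic_if_i$ into $j$-atoms with $j<S$. Such series converge in $X_\theta$. Taking $u=\theta$ for one inequality and $j=r=0$ for the other gives

$$\|f\|_\theta\le\|f\|_*\le\|f\|_{1.45}.\tag{3}$$

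Since $K_M$ sends atoms to atoms,

$$\|K_Mf\|_*\le\|f\|_*.\tag{4}$$

The next lemma says that an atom is nearly an eigenfunction of a small power of $B$.

**Lemma 3. (Atoms)** One can choose $\kappa$, and $\alpha\in(0,1/20]$ with $e^{AS\alpha}\le2$ and $1/\alpha$ an integer at most $CS$, such that every $j$-atom $f$ of frequency $r$ with $j<S$ satisfies

$$\|f-e^{-\alpha r}B^\alpha f\|_*\le1/2 .$$

**Proposition 1. (Contractive smoothing)** For $\eta>0$ let $\Pi=\mathrm{Op}\big((1+\eta e^{\alpha\omega})^{-1}\big)$, and let $p=10/\alpha$. Then

- (a) $\|\Pi f\|_*\le\|f\|_*$;
- (b) $\|f-\Pi^pf\|_*\le2p\eta\|f\|_{3/2}$;
- (c) $\|\Pi^pf\|_9\le C^S(2/\eta)^p\|f\|_*$.

**Remark.** The constant in (a) must be essentially $1$, because $\Pi$ is applied at every time step. Part (c) widens the domain of holomorphy at a cost polynomial in $1/\eta$. A polynomial approximation then removes that cost with degree logarithmic in $1/\eta$.

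### 3.3 Polynomial Features

Let $\mathcal E_D$ be the space of polynomials of total degree at most $D$ in the log-odds $z_1-z_S,\dots,z_d-z_S$. This is the RKHS of a polynomial kernel, and its dimension is $\binom{D+d}d$.

**Lemma 4. (Truncation)** There is a linear map $R_D:X_9\to\mathcal E_D$, preserving real-valued functions, with

$$\sup_{\mathcal Z}|f-R_Df|\le(4\Delta)^de^{-D/\Delta}\|f\|_9 .$$

## 4 Main Construction and Theorems

We give the operators first, followed by their error bounds and the lower bounds.

### 4.1 Construction of Operators

- **Parameters.** Set $\eta=\delta/(45p)$. With $C$ as in Proposition 1(c), let $D$ be the least integer such that
$$(4\Delta)^de^{-D/\Delta}C^S(2/\eta)^p\le\eta.\tag{5}$$
Put $J=R_D\Pi^p$.
- **State.** A state is a real linear functional on $\mathcal E_D$. The initial state $q_0$ is evaluation at $\log b_0^\delta$.
- **Shifted operator.** $\mathcal P_x$ is the transpose of $JK_{M_x}:\mathcal E_D\to\mathcal E_D$.
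- **Readout.** $\hat b_t(s)=q_t(J\beta_s)$.

The features and readout depend only on $S$ and $\delta$. The operator $\mathcal P_x$ depends on the system only through $M_x$, and does so continuously.

### 4.2 Error Bound and Dimension

**Theorem 1. (Shifted operators for every POMDP)** The model above has dimension at most $(C\log(S/\delta))^{2S-2}$. For every initial law, time and history,

$$\|\hat b_t-b_t^\delta\|_1\le\delta(t+1)e^{\delta t}.\tag{6}$$

Consequently, for $T\ge1$,

$$N(S,T,\epsilon)\le\big(C\log(ST/\epsilon)\big)^{2S-2}.$$

**Theorem 2. (Infinite horizon)**

- (a) Every $\gamma$-undercomplete POMDP has a shift model of dimension at most $\big(C\log\frac S{\gamma\epsilon}\big)^{2S-2}$ with $\mathbb E^\pi\|\hat b_t-b_t\|_1^2\le\epsilon^2$ for all $\pi$ and $t$.
- (b) If all transition probabilities are at least $\mu>0$, there is a shift model of dimension at most $\big(C\log\frac1{\mu\epsilon}\big)^{2S-2}$ with $\|\hat b_t-b_t\|_1\le\epsilon$ at every time and every history.

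**Remark.** The expected cost of a $(W+1)$-step action sequence is linear in $b_t$. If the step costs lie in $[0,1]$, part (b) reads off all such risks within $(W+1)\epsilon$ at every history. This is the form in which [2] imposes its safety constraints.

### 4.3 Lower Bounds

The following bounds also hold for complex models and for operators that depend on time.

**Theorem 3. (The exponent is optimal)** For each $S$ there is a $\frac12$-undercomplete POMDP $\mathcal M_S$ with $S$ states and one action, with the following property. If $\log(1/\epsilon)\ge CS^3$, every shift model that is $\epsilon$-accurate up to horizon $2$ has dimension at least

$$\Big(\frac{\log(1/\epsilon)}{45S}\Big)^{2S-2}.$$

In particular, $\mathcal M_S$ has no exact shifted operators in finite dimension.

**Theorem 4. (The horizon matters at constant accuracy)** For $k\ge2$ and $T\ge1$,

$$N(2k+1,T,1/200)\ge\frac1{2k}\Big\lfloor\frac{\log_2T}{5k}\Big\rfloor^{k-1}-1 .$$

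**Corollary 1.**

- (a) Fix $S$ and let $\epsilon\to0$ with $2\le T\le\epsilon^{-O(1)}$. Then $N(S,T,\epsilon)=\Theta(\log^{2S-2}(1/\epsilon))$. For $\mathcal M_S$ this is the order of the least dimension for every $2\le T\le\infty$.
- (b) If $S\ge5$, $T\ge2$, $\epsilon\le1/200$ and $\log(T/\epsilon)\ge CS^3$, then $\log N(S,T,\epsilon)=\Theta\big(S\log\log(T/\epsilon)\big)$, with absolute constants.

*Proof.* Part (a) combines Theorems 1–3. In (b), Theorem 1 gives the upper bound. One of $\log(1/\epsilon)$ and $\log T$ is at least half of $\log(T/\epsilon)$. In the first case use Theorem 3. In the second use Theorem 4 with $k=\lfloor(S-1)/2\rfloor$, adding an unreachable state if necessary. ∎

**Remark.** Undercompleteness alone cannot give accuracy at every history. For $\mathcal M_2$ no finite dimension achieves uniform error $1/5$ at time $2$, as shown after the proof of Theorem 3.

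## 5 Conclusion

The division in Bayes' rule can be removed from any finite-state PSR at a cost in dimension that is polylogarithmic in the horizon and the accuracy. Earlier finite-state constructions need a power of $1/\epsilon$. The exponent $2S-2$ is exact, so the exponential dependence on the number of latent states cannot be avoided at high accuracy.

Three matters remain open. At fixed accuracy, the exponent of $\log T$ is only located between $\lfloor(S-3)/2\rfloor$ and $2S-2$. The bounds do not match when $\log(T/\epsilon)$ is small compared with $S$. Finally, the operators are built from a known model in exact arithmetic, and we have not studied learning them from data.

## Appendix A. Main Proof

### A.1 Main Theorem Proofs

**Proof of Theorem 1.** Since $p\le CS$, Eq. (5) gives $D\le CS\Delta^2$. The dimension is therefore at most $(e(D+d)/d)^d\le(C\Delta^2)^d$.

Lemma 4, Proposition 1(c) and Eq. (5) give $\sup_{\mathcal Z}|Jf-\Pi^pf|\le\eta\|f\|_*$. Because $F_M$ takes values in $\mathcal Z$,

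$$\|K_M(J-\Pi^p)f\|_{3/2}\le\eta\|f\|_* .$$

Combining this with Eqs. (3), (4) and Proposition 1(a), (b), we obtain

$$\|K_MJf\|_*\le(1+\eta)\|f\|_*,\qquad\|(K_MJ-K_M)f\|_*\le3p\eta\|f\|_{3/2}.\tag{7}$$

Write $K_i=K_{M_{x_i}}$ for $i\ge1$, and $K_0=K_{b_0\mathbf 1^\top}$. The operator $K_0$ sends a function to the constant equal to its value at $\log b_0^\delta$. For $f=\langle w,\beta\rangle$ with $\|w\|_\infty\le1$, we thus have

$$\langle w,\hat b_t\rangle=(K_0J)\cdots(K_tJ)f,\qquad\langle w,b_t^\delta\rangle=K_0\cdots K_tf .$$

Their difference equals

$$\sum_{i=0}^t(K_0J)\cdots(K_{i-1}J)\,(K_iJ-K_i)\,K_{i+1}\cdots K_tf .$$

By Eq. (2), $\|K_{i+1}\cdots K_tf\|_{3/2}\le15$. By Eq. (7), each term has $*$-norm at most $45p\eta(1+\eta)^t\le\delta e^{\delta t}$. Maximizing over $w$ proves Eq. (6).

Finally take $\delta=\epsilon^2/(32(T+1))$. For $t\le T$, the right side of Eq. (6) is at most $\epsilon/2$. Since $\|b_t-b_t^\delta\|_1\le2$, Lemma 1 gives $\mathbb E^\pi\|b_t-b_t^\delta\|_1^2\le\epsilon^2/4$. The triangle inequality in $L^2$ finishes the proof. ∎

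**Proof of Theorem 2.** Let $0<\rho\le1/4$ and $\delta=\rho^2$. Let $q^{\rm u}$ be the initial state for the uniform law, and replace the recursion by

$$q_t=(1-\rho)\mathcal P_{x_t}q_{t-1}+\rho q^{\rm u}.$$

One extra constant coordinate makes this linear.

Let $G$ be an independent random variable with $\mathbb P(G=j)=\rho(1-\rho)^j$ for $j\ge0$. If $G<t$, let $\tilde b$ be the floored filter restarted from the uniform law at time $t-G$. Otherwise let $\tilde b=b^\delta$. Unrolling the recursion shows that $q_t$ is the average over $G$ of the corresponding states of the original model. By Eq. (6), at every history,

$$\|\hat b_t-\mathbb E_G\tilde b_t\|_1\le\mathbb E\big[\delta(G+1)e^{\delta G}\big]\le\frac{\delta\rho}{(1-e^{-\rho/2})^2}\le16\rho.\tag{8}$$

For a step $i$ with action $a$, write $v_i=\mathbb T_ab_{i-1}$ and $\tilde v_i=\mathbb T_a\tilde b_{i-1}$.

*Part (a).* Suppose $G=j$ with $1\le j<t$. At the restart, $\mathrm{KL}(b\|\tilde b)\le\log S$. At each later step:

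- the transition does not increase the divergence;
- by the chain rule, conditioning lowers its expectation by $\mathrm{KL}(\mathbb O_av_i\|\mathbb O_a\tilde v_i)$, which is at least $\frac{\gamma^2}2\|v_i-\tilde v_i\|_1^2$ by Pinsker's inequality;
- flooring raises it by at most $-\log(1-\delta)\le2\delta$.

Summing over the $j$ steps, some step $i$ satisfies

$$\mathbb E^\pi\|v_i-\tilde v_i\|_1\le\gamma^{-1}\sqrt{2j^{-1}\log S+4\delta}.$$

Condition on $h_{i-1}$ and the next action. Compare the true system started from $v_i$ with the redrawing system started from $\tilde v_i$, under the same policy. A coupling shows that their laws up to time $t$ differ in $L^1$ by at most $\|v_i-\tilde v_i\|_1+2j\delta$. Lemma 1 gives

$$\mathbb E^\pi\|b_t-\tilde b_t\|_1\le2\gamma^{-1}\sqrt{2j^{-1}\log S+4\delta}+4j\delta .$$

If $G\ge t$, Lemma 1 gives the bound $4(G+1)\delta$. If $G=0$, we use the bound $2$. Now $\mathbb E(G+1)=1/\rho$ and $\mathbb E[G^{-1/2};G\ge1]\le\sqrt{\pi\rho}$, so

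$$\mathbb E^\pi\|b_t-\mathbb E_G\tilde b_t\|_1\le C\gamma^{-1}\sqrt{\rho\log S}.$$

This distance never exceeds $2$. Taking $\rho=c\gamma^2\epsilon^4/S$ and using Eq. (8) proves (a).

*Part (b).* Let $H_i=\max_s\log(v_i(s)/\tilde v_i(s))-\min_s\log(v_i(s)/\tilde v_i(s))$ be the Hilbert distance. Diagonal scaling does not increase this distance. By Birkhoff's theorem [17], a matrix with entries in $[\mu,1]$ contracts it by a factor at most $(1-\mu)/(1+\mu)$. Flooring before a transition moves the result by at most $2\delta/\mu$. Hence

$$H_{i+1}\le(1-\mu)H_i+2\delta/\mu .$$

The first value is at most $2\log(1/\mu)$ after a restart, and at most $2\delta/\mu$ without one.

The $\ell^1$ distance between probability vectors is at most $\min(2,e^H-1)\le2H$, where $H$ is their Hilbert distance. Thus $\|b_t-\tilde b_t\|_1\le2H_t+2\delta$ when $t,G\ge1$. At $t=0$ the error is at most $2\delta$. Averaging over $G$ gives $\|b_t-\mathbb E_G\tilde b_t\|_1\le C\rho/\mu^2$. Take $\rho=c\epsilon\mu^2$, use Eq. (8), and note that $S\le1/\mu$. ∎

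**Proof of Theorem 3.** For $x\in\mathbb R^d$, abbreviate $\beta(x,0)$ to $\beta(x)$. Let $\chi(x)=\prod_{i=1}^d[\pi(1+x_i^2)]^{-1}$ and $Z_s=\int\beta_s\chi$.

The state of $\mathcal M_S$ never changes, and its prior is proportional to $Z_s^2$. With probability $1/2$ the sensor reports the state. Otherwise it reports $x\in\mathbb R^d$ with density $\beta_s(x)\chi(x)/Z_s$. This sensor is $\frac12$-undercomplete.

After two reports $x,y\in\mathbb R^d$ the belief is $\beta(x+y)$. Since $\sum_sZ_s^2\le1$, the density of these histories is at least $\frac14\min_s\beta_s(x)\,\chi(x)\chi(y)$. The test "the next report is the state $S$" has probability $\frac12\beta_S(x+y)$.

*Step 1: a low-rank approximation.* Put $L=\frac15\log(1/\epsilon)$ and $Q=[-L/2,L/2)^d$. Since $L\ge CS^3$, the density above is at least $e^{-2L}$ on $Q\times3Q$. For a model of dimension $n$, twice its prediction is $\Psi(x,y)=2\langle g_\tau,\mathcal P_y\mathcal P_xq_0\rangle$. This kernel has rank at most $n$, and

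$$\|\Psi(x,y)-\beta_S(x+y)\|_{L^2(Q\times3Q)}\le2\epsilon e^L=2e^{-4L}.$$

*Step 2: periodization.* Write $\bar x=S^{-1}\sum_{i\le d}x_i$ and $\Phi(x)=e^{\bar x}\beta_S(x)$. Among the $S$ numbers $x_1,\dots,x_d,0$, the maximum exceeds the mean by at least $\|x\|_\infty/S$. Therefore $\Phi(x)\le e^{-\|x\|_\infty/S}$. On $Q\times Q$ define

$$\Phi_L(x,y)=\sum_{j\in\mathbb Z^d}\Phi(x+y+jL),\qquad\Psi_L(x,y)=\sum_{\|j\|_\infty\le1}e^{\bar x+\bar y+\bar jL}\,\Psi(x,y+jL).$$

The kernel $\Psi_L$ still has rank at most $n$, and its exponential weights are at most $e^{2L}$. The terms of $\Phi_L$ with $\|j\|_\infty=i\ge2$ number at most $5^{d(i-1)}$, and each is at most $e^{-(i-1)L/S}$. As $L\ge CS^3$,

$$\|\Phi_L-\Psi_L\|_{L^2(Q\times Q)}\le2\cdot3^{d/2}e^{-2L}+2(5L)^de^{-L/S}<e^{-L/(2S)}.\tag{9}$$

*Step 3: singular values.* The integral operator with kernel $\Phi_L$ sends $e^{-i\xi\cdot y}$ to $\hat\Phi(\xi)e^{i\xi\cdot x}$ for $\xi\in(2\pi/L)\mathbb Z^d$. Its singular values are thus the numbers $|\hat\Phi(\xi)|$. Substituting $u_j=e^{x_j}$ gives Dirichlet's integral:

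$$\hat\Phi(\xi)=\Gamma\Big(\tfrac1S+i\sum_j\xi_j\Big)\prod_{j=1}^d\Gamma\big(\tfrac1S-i\xi_j\big).$$

For $0<a\le1/2$ we have $|\Gamma(1-a-it)|\le\Gamma(1-a)\le\sqrt\pi$. The reflection formula then gives $|\Gamma(a+it)|\ge e^{-\pi|t|}$. Hence $|\hat\Phi(\xi)|\ge e^{-2\pi\|\xi\|_1}$.

Every $\nu\in\mathbb Z_{\ge0}^d$ with $\|\nu\|_1\le L^2/(80S)$ therefore supplies, at $\xi=2\pi\nu/L$, a singular value at least $e^{-L/(2S)}$. There are at least $(L^2/(80S^2))^d$ such $\nu$. By Eq. (9) and the Eckart–Young theorem, $n$ is at least this number, which exceeds $(\log(1/\epsilon)/(45S))^{2d}$. ∎

To justify the remark in Section 4.3, take $S=2$. The functions $y\mapsto\frac12\beta_2(x+y)$, for $x\in20\mathbb Z$, are at mutual supremum distance greater than $0.49$. Uniform error $1/5$ would place an infinite, bounded, $0.09$-separated set in a normed space of dimension at most $n$, which is impossible.

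**Proof of Theorem 4.** Let $m=\lfloor\log_2T/(5k)\rfloor$, which we may assume positive, and let $\lambda=8k4^k$. Let $\mathcal X$ be a largest subset of $[m]^k$ on which the coordinate sum is constant. Its size $V$ is at least $m^{k-1}/k$. On $\mathcal X\times\mathcal X$ put

$$W(x,y)=\sum_{s=1}^k\lambda^{x_s-y_s},\qquad U=k/W,\qquad Z=\sum_{x,y}W(x,y).$$

By the inequality of arithmetic and geometric means, $U\le1$, with equality on the diagonal.

If $x\ne y$, then $j=\max_s(x_s-y_s)\ge1$ and $W(x,y)\ge\lambda^j$. The numbers $j-(x_s-y_s)$ are nonnegative integers with sum $jk$. So at most $4^{jk}$ differences $x-y$ have a given $j$. Consequently,

$$\text{each row and column of }U\text{ has off-diagonal sum at most }k\sum_{j\ge1}(8k)^{-j}\le1/7.\tag{10}$$

*Step 1: the system.* The states are $(0,s)$ for $s\in[k]$ and $(1,s)$ for $0\le s\le k$. The first coordinate $\sigma$ is a fair bit that never changes. Put $u_s(x)=\lambda^{x_s}$ and $v_s(y)=\lambda^{-y_s}$ for $s\ge1$, and $u_0=k$, $v_0=1$. There are three actions.

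- The first redraws $s$ among the values allowed by $\sigma$, with weights $\sum_{x,y}u_s(x)v_s(y)$. It emits $x$ with probability proportional to $u_s(x)$.
- The second keeps the state and emits $y$ with probability proportional to $v_s(y)$.
- The third reports $\sigma$.

Alternate the first two actions for $R=\lceil Z/(32kV)\rceil$ blocks. Since $Z\le kV^2\lambda^m$, this takes

$$2R\le V\lambda^m\le(8k8^k)^m\le32^{km}\le T$$

steps. Given $\sigma$, the blocks are independent, with law $P_0\propto W$ or $P_1\propto W+k$. Let $f$ be the posterior probability of $\sigma=1$ after these blocks. It is the probability of a test using the third action. All expectations below are under $P_0^{\otimes R}$.

*Step 2: the effect of one block.* The likelihood ratio of a block is $(1+U)/(1+\mathbb EU)$. By Eq. (10), its variance is at most

$$\mathbb EU^2=\frac kZ\sum_{x,y}U(x,y)\le\frac{2kV}Z .$$

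The product of $R-1$ such ratios has mean $1$ and variance at most $e^{1/16}-1<1/15$. Let $Y$ be this product divided by $1+\mathbb EU$. Chebyshev's inequality gives $Y\in[1/4,3/2]$ with probability at least $11/15$.

The conditional expectation of $f$ given that block $i$ equals $(x,y)$ is $\phi(U(x,y))$, where

$$\phi(t)=\mathbb E\,\frac{(1+t)Y}{1+(1+t)Y}.$$

We have $0\le\phi'\le1/4$ on $[0,1]$, and

$$\phi(1)-\phi(0)=\mathbb E\,\frac Y{(1+Y)(1+2Y)}\ge\frac{11}{15}\cdot\frac2{15}.$$

Consider the matrix with entries $\phi(U(x,y))-\phi(0)$. By Eq. (10) and the Schur test, its off-diagonal part has norm at most $1/28$. All its singular values therefore exceed $0.06$.

*Step 3: error reduction.* Let $\Psi$ be the prediction of $f$ by an $\epsilon$-accurate model of dimension $n$. Since $\sigma$ is fair, $\mathbb E|\Psi-f|^2\le2\epsilon^2$.

Let $\Psi_i(x,y)$ be the conditional expectation of $\Psi$ given block $i$. Independence lets us replace the operators of the other blocks by their means, so $\Psi_i$ has rank at most $n$.

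The centered conditional expectations of $\Psi-f$ given distinct blocks are orthogonal projections onto mutually orthogonal subspaces. Hence, for some $i$,

$$\operatorname{Var}\big(\Psi_i-\phi(U)\big)\le2\epsilon^2/R .$$

Every pair $(x,y)$ has $P_0$-probability at least $k/Z$. After adding a constant to $\Psi_i$, we obtain a matrix of rank at most $n+1$ whose squared Frobenius distance from the matrix of Step 2 is at most

$$\frac{2\epsilon^2Z}{kR}\le64\epsilon^2V .$$

At $\epsilon=1/200$, the Eckart–Young theorem gives $0.0036\,(V-n-1)\le0.0016\,V$. Thus $n\ge V/2-1$. ∎

### A.2 Technical Details

**Proof of Lemma 1.** In terms of densities,

$$P(h)\,|P(s\mid h)-\tilde P(s\mid h)|\le|P(h,s)-\tilde P(h,s)|+|P(h)-\tilde P(h)|\,\tilde P(s\mid h).$$

Sum over $s$ and integrate over $h$. For the second claim, couple the true and redrawing systems until the first redraw. Their laws then differ in $L^1$ by at most $2(t+1)\delta$. ∎

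**Gaussian regularization.** The next three proofs use the following reduction. Let $f_\varepsilon=\mathrm{Op}(e^{-\varepsilon|\xi|^2})f$. This is convolution with a probability density, so $\|f_\varepsilon\|_u\le\|f\|_u$ for all $u$.

Suppose $m$ and its derivatives grow at most exponentially. The inverse Fourier transform of $me^{-\varepsilon|\xi|^2}$ is entire and rapidly decreasing, uniformly on each $\Omega_v$. Thus $\mathrm{Op}(m)f_\varepsilon$ is entire and bounded on every $\Omega_v$. Its complex translate by $w$ has symbol $m(\xi)e^{iw\cdot\xi}$. By the three-lines theorem in each variable, its norm $\|\cdot\|_v$ is its supremum over $\operatorname{Im}z\in\{-v,v\}^S$.

If this norm is bounded uniformly in $\varepsilon$, Montel's theorem gives a subsequential limit in $X_v$ with the same bound. The limit has Fourier transform $m\hat f$. It therefore suffices to prove our estimates for regularized $f$, for which $B^\zeta f(z)$ is also entire in $\zeta$.

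**Proof of Lemma 2.** For $y\in\{-1,1\}^S$, the map $f\mapsto(B^\zeta f)(\cdot-ivy)$ has symbol $\prod_s(2\cosh\xi_s)^\zeta e^{vy_s\xi_s}$. In one variable,

$$(2\cosh\xi)^\zeta e^{v\xi}=e^{(v+\zeta)\xi}+E(\xi),\qquad E(\xi)=e^{(v+\zeta)\xi}\big(e^{\zeta\ell(\xi)}-1\big),$$

where $\ell(\xi)=\log(1+e^{-2\xi})$. The first term is the symbol of a translation whose imaginary part has modulus $u$.

For the second, use $|e^{\zeta\ell}-1|\le|\zeta|\ell e^{(u-v)_+\ell}$.

- For $\xi\ge0$, we have $\ell\le\min(e^{-2\xi},\log2)$. Thus $|E|\le C|\zeta|e^{(u-2)\xi}\le C|\zeta|e^{-\xi/2}$.
- For $\xi<0$, we have $\ell\le2|\xi|+\log2$ and $-u+2(u-v)_+\le-1/2$. Thus $|E|\le C|\zeta|(1+|\xi|)e^{-|\xi|/2}$.

Also $E'=(v+\zeta)E+\zeta\ell'e^{(v+\zeta)\xi+\zeta\ell}$, with $|\ell'|\le2\min(1,e^{-2\xi})$. The same estimates give

$$|E|+|E'|\le C|\zeta|(1+|\zeta|)e^{-|\xi|/4}.$$

By Cauchy–Schwarz and Plancherel, $E$ is the Fourier transform of a function of $L^1$ norm at most $C|\zeta|(1+|\zeta|)$.

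Expand the product over $s$. Each term translates some coordinates within the closure of $\Omega_u$, and convolves the others along the real axis. Therefore

$$\|B^\zeta f\|_v\le\big(1+C|\zeta|(1+|\zeta|)\big)^S\|f\|_u\le e^{AS|\zeta|}\|f\|_u.\qquad∎$$

**Proof of Lemma 3.** We first show that the last level of atoms can be rebuilt from the first.

*Step 1: every $S$-atom has $*$-norm at most $1$.* Let $\varphi$ be the centered Gaussian density of variance $2S$. For any real $\sigma$,

$$\varphi(t)=\frac1{2\pi}\int_{\mathbb R}e^{S\zeta^2+\zeta t}\,dy,\qquad\zeta=\sigma+iy .$$

For $u\in I_S$ and $v\in I_0$, take $\sigma=u-v$, so $|\sigma|\le1/2$. Lemma 2 gives

$$\|\mathrm{Op}(\varphi(\omega-t))f\|_v\le\frac{e^{(v-u)t}\|f\|_u}{2\pi}\int_{\mathbb R}e^{S/4-Sy^2+AS(1/2+|y|)}\,dy .$$

For $k\in\mathbb Z$ let $f_k=\mathrm{Op}\big(\int_k^{k+1}\varphi(\omega-t)\,dt\big)f$. It follows that

$$\|f_k\|_v\le C_1^Se^{(v-u)k}\|f\|_u$$

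for an absolute constant $C_1\ge1$. Set $\kappa=1/(22C_1)$.

If $f$ is an $S$-atom of frequency $r$, choose $u=\theta+\frac1{10}\operatorname{sign}(k-r)$. Then

$$\|f_k\|_v\le22^{-S}e^{-|k-r|/10}\,e^{k(v-\theta)}\qquad(v\in I_0).$$

So $f_k$ is $22^{-S}e^{-|k-r|/10}$ times a $0$-atom of frequency $k$. These coefficients sum to at most $1$. The symbols defining the $f_k$ sum to $1$, locally uniformly with all derivatives. Hence $\sum_kf_k=f$ and $\|f\|_*\le1$.

*Step 2: moving up one level.* Let $1/\alpha=\lceil40Se^{A/10}/\kappa\rceil$. Then $\alpha\le1/20$ and $AS\alpha\le Ae^{-A/10}/40<\log2$.

Let $f$ be a $j$-atom of frequency $r$ with $j<S$. Fix $v\in I_{j+1}$ and $z\in\Omega_v$. For $|\zeta|\le1/(10S)$ we have $v+\operatorname{Re}\zeta\in I_j$, so Lemma 2 gives

$$|e^{-r\zeta}B^\zeta f(z)|\le e^{A/10}\kappa^je^{r(v-\theta)}.$$

Apply the Schwarz lemma on this disc to $\zeta\mapsto f(z)-e^{-r\zeta}B^\zeta f(z)$:

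$$|f(z)-e^{-\alpha r}B^\alpha f(z)|\le20S\alpha\,e^{A/10}\kappa^je^{r(v-\theta)}\le\tfrac12\kappa^{j+1}e^{r(v-\theta)}.$$

Thus $2(f-e^{-\alpha r}B^\alpha f)$ is a $(j+1)$-atom. Its $*$-norm is at most $1$, by definition if $j+1<S$ and by Step 1 otherwise. ∎

**Proof of Proposition 1.** *(a)* The symbol of $\Pi$ is a Schwartz function, so $\Pi$ is convolution with an integrable kernel. It is therefore bounded on all the spaces $X_u$ with one constant. Its operator norm $\Lambda$ for $\|\cdot\|_*$ is consequently finite.

Let $f$ be a $j$-atom of frequency $r$ with $j<S$. Put $b=\eta e^{\alpha r}$ and $g=f-e^{-\alpha r}B^\alpha f$. Comparing symbols gives

$$(1+b)\Pi f=f+b\,\Pi g .$$

By Lemma 3,

$$\|\Pi f\|_*\le\frac{1+b\Lambda/2}{1+b}\le\max(1,\Lambda/2).$$

Summing over atomic expansions yields $\Lambda\le\max(1,\Lambda/2)$. Hence $\Lambda\le1$.

*(b)* We have $f-\Pi f=\eta\Pi B^\alpha f$. By (a), Eq. (3) and Lemma 2,

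$$\|f-\Pi f\|_*\le\eta\|B^\alpha f\|_{1.45}\le2\eta\|f\|_{3/2}.$$

Now use $I-\Pi^p=\sum_{i<p}\Pi^i(I-\Pi)$ and (a).

*(c)* Since $p\alpha=10$, comparing symbols gives $\Pi^p=\eta^{-p}B^{-10}(I-\Pi)^p$. By (a) and Eq. (3), $|(I-\Pi)^pf|\le2^p\|f\|_*$ on $\mathbb R^S$. The one-variable symbols $(2\cosh\xi)^{-10}e^{\pm9\xi}$ are fixed Schwartz functions. Hence $\|B^{-10}g\|_9\le C^S\sup_{\mathbb R^S}|g|$ for every $g\in X_\theta$, and (c) follows. ∎

**Proof of Lemma 4.** By analytic continuation along $\mathbf 1$, for $z\in\mathcal Z$ we have $f(z)=f(w,0)$ with $w_s=z_s-z_S$. Each $w_s$ lies in the rectangle $|\operatorname{Re}w_s|\le\Delta$, $|\operatorname{Im}w_s|\le3$.

Consider the filled ellipses $\mathcal B_a=\{2\Delta\cos t:|\operatorname{Im}t|\le a\}$, with semi-axes $2\Delta\cosh a$ and $2\Delta\sinh a$. The ellipse $\mathcal B_{2/\Delta}$ contains the rectangle, because $\frac14+\frac9{16}<1$. The ellipse $\mathcal B_{4/\Delta}$ lies in $|\operatorname{Im}w|<9$, because $\Delta>5$ and $10\sinh(0.8)<9$.

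Expand $f(w,0)$ in products of Chebyshev polynomials $\prod_sT_{\nu_s}(w_s/(2\Delta))$, and let $R_Df$ retain the terms with $\|\nu\|_1\le D$. Cauchy's estimate on $\mathcal B_{4/\Delta}^d$ bounds the coefficient of index $\nu$ by $2^de^{-4\|\nu\|_1/\Delta}\|f\|_9$. The corresponding polynomial has modulus at most $e^{2\|\nu\|_1/\Delta}$ on $\mathcal B_{2/\Delta}^d$. The error on $\mathcal Z$ is therefore at most

$$2^d\|f\|_9\sum_{\|\nu\|_1>D}e^{-2\|\nu\|_1/\Delta}\le\frac{2^de^{-D/\Delta}}{(1-e^{-1/\Delta})^d}\,\|f\|_9\le(4\Delta)^de^{-D/\Delta}\|f\|_9.\qquad∎$$
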